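# WHEN MORE EXPLORATION HURTS: AN EXPONENTIAL 3/4 PLATEAU FOR REJECTION FINE-TUNING WITH LOCAL FEATURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A model pre-trained with chains of thought for one parity, and then rewarded for a nearby parity, often stalls at accuracy 3/4. Recent theory shows that population rejection fine-tuning leaves this plateau in logarithmically many rounds if the base model sometimes errs on its last token. We show that this guarantee breaks down when independent errors are spread along the chain. Suppose the errors are shared evenly among $L$ tokens, and each position uses low-degree features of the input and the last $w$ tokens, rich enough to detect where the two targets agree. Then accuracy stays below 3/4 for $\exp(\Omega(L/w))$ rounds, however small the total error rate. This holds even though a perfect policy is representable and is covered by the base model. For $w=1$ we give a formula for the escape time, sharp up to polynomial factors when the noisiest token is polynomially separated from the rest. On an explicit instance, exact refitting needs $e^{L/2+O(\log L)}$ rounds. On the same instance, $O(L^2\log L)$ exact policy-gradient steps at the noisy positions, followed by $O(\log L)$ refits, reach accuracy $1-1/L$.

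## 1 INTRODUCTION

Reinforcement learning (RL) with verifiable rewards can reinforce only what a model generates. Imperfections in the base model may therefore be useful, since a mistake on the old task can be a correct answer to the new one.

Anonymous (2026), henceforth *the source paper*, makes this precise for parities. Its base model occasionally writes a chain of thought (CoT) for one parity and is then rewarded for another. If the CoT is flawless, population rejection fine-tuning learns to use it where the two targets agree and to guess elsewhere, so accuracy tends to 3/4. If the last token is flipped with any probability in $(0,1)$, accuracy tends to 1 geometrically. The source paper presents last-token noise as a tractable substitute for errors throughout the chain, and suggests that a little mass on atypical responses can ensure success. We ask:

*How far does the benefit of noise extend when the model can err at more than one step?*

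The obstacle is one of coordination. Where the targets disagree, a chain is rewarded if it has an odd number of errors. Almost every chain accepted in the first round has exactly one, but its location varies. A model that cannot see its earlier errors fits this data by erring independently, about once per chain. Its errors then begin to cancel. Each later round raises the error rates further, and the reward signal decays exponentially in their sum.

**Our contributions.** We use the source paper's population model and allow independent errors along the CoT.

- **An exponential lower bound.** With features that inspect a window of $w$ tokens, accuracy stays below 3/4 for $\exp(\Omega(D_w))$ rounds. Here $D_w$ is the total noise divided by the largest noise in one window (Theorem 1). For every $w$, this dependence on $D_w$ is optimal up to the constant in the exponent.
- **An escape-time formula.** For $w=1$ and $D_1\ge4$, one explicit product over the initial noise levels bounds the escape time from both sides. If the two noisiest tokens tie, the plateau is permanent (Theorem 2).
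- **Exact refitting can be exponentially slower than gradient steps.** We separate the two using one base model, one reward and one feature class (Theorem 3). Exact refitting is thus not always a faithful proxy for policy gradient.
- **The role of locality.** For $w=1$, two extra features per position, which inspect one fixed earlier step, give any constant error in logarithmically many rounds (Proposition 1).

## 2 RELATED WORK

**Coverage and outcome rewards.** The closest result is Proposition 6 of the source paper, which treats one noisy token in a setting built on Tsilivis et al. (2026). Chen et al. (2026) relate the base model's coverage of good responses to Best-of-$N$ performance. Mousavi-Hosseini and Erdogdu (2026) prove policy-gradient guarantees governed by base likelihood when the correct response is unique. Their exponential barrier concerns responses of very small base likelihood. Barzilai et al. (2026) show that the advantage of a correct parity step is exponentially small when the base model chooses steps uniformly. They also show that weak base models can converge to suboptimal solutions. In our examples the base CoT is almost flawless and coverage is inverse polynomial. The exponentially weak signal is created by training.

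**Restricted policies and coordination.** Rubin and Ringel (2026) study windowed tabular policies for iterated products. They prove that the narrowest untied class has no reward barriers, yet observe stalls numerically. Fu et al. (2022) note that a policy shared by all agents cannot solve an XOR game, which is the symmetry behind our tied case. Anagnostides et al. (2026) prove exponential lower bounds for follow-the-regularized-leader in specially constructed potential games. Our exponential bounds use the plain parity reward and require no ties.

**Refitting versus gradient steps.** Rejection fine-tuning, or STaR (Zelikman et al., 2022), is a form of expectation–maximization (EM; Dayan and Hinton, 1997). For $w=1$ our recursion is the infinite-population univariate marginal distribution algorithm with proportional selection (Mühlenbein, 1997). Li et al. (2021) show that plain policy gradient can be exponentially slower than natural policy gradient. Wang et al. (2026) give settings where fitting reward-weighted data for longer beats taking one step. Theorem 3 points in the opposite direction.

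Our nearly conserved quantities adapt the balancedness laws of deep linear networks (Saxe et al., 2014). The ratio induction in Lemma 3 follows a standard method for proving that partition functions do not vanish (see Scott and Sokal, 2005).

## 3 FORMAL SETTING

Let $x$ be uniform on $\{\pm1\}^d$ and $m=d/2$. Write $\chi_S(x)=\prod_{i\in S}x_i$ and $\chi_j=\chi_{[j]}$. The old target is $\chi_m$ and the new target is $\chi_{m-k}$, where $k\ge1$ and $\max\{k,2\}+1<m-k$. They agree when the *gate* $g(x)=x_{m-k+1}\cdots x_m$ equals $+1$.

A response is *short* (one bit) or *long* (bits $y_1,\dots,y_m$). It is rewarded if its last bit is $\chi_{m-k}(x)$. The probability of reward under a policy $\pi$ is $\mathrm{Acc}(\pi)$. For a long response, set $y_0=1$ and
$$N_\ell:=y_{\ell-1}x_\ell y_\ell,\qquad N_A:=\prod_{\ell\in A}N_\ell .$$
We say that position $\ell$ *slips* if $N_\ell=-1$. Since $y_\ell=\chi_\ell(x)N_{[\ell]}$, a long response is rewarded exactly when $N_{[m]}=g(x)$.

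**Pre-trained policy.** With probability $1-p$, the policy $\pi_0$ outputs a uniform short answer. Otherwise it outputs a long response in which position $\ell$ slips with probability $\varepsilon_\ell$, independently of $x$ and of the other positions. Throughout,
$$0<p\le\tfrac12,\qquad \varepsilon_1=\varepsilon_2=0<\varepsilon_m,\qquad \Lambda:=\sum_\ell\varepsilon_\ell\le\tfrac14 .$$
A position is *noisy* if $\varepsilon_\ell>0$, and $L$ is the number of noisy positions. Last-token noise is the case $L=1$. The *spread* at scale $w$ is
$$D_w:=\Lambda\Big/\max_I\sum_{\ell\in I}\varepsilon_\ell,$$
where $I$ ranges over blocks of $w$ consecutive positions. Equal noise on the last $L\ge w$ tokens gives $D_w=L/w$.

**Post-training.** The policy $\pi_{n+1}$ minimizes the population next-token loss on samples of $\pi_n$ conditioned on reward. Each position has its own logistic predictor, fitted in the limit of vanishing ridge penalty. The source paper calls this fit a *logistic coarsening*.

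**Features.** Positions 1 and 2 decide the response length and use the source paper's rich classes. These consist of the monomials of degrees $1,\dots,k+1$ in $x$, and the monomials of degree at most $\max\{k,2\}$ in $(x,y_1)$, respectively.

At a position $\ell\ge3$, each monomial in $(x,y_{<\ell})$ has a unique expression
$$y_{\ell-1}x_\ell\cdot\chi_S(x)N_A,\qquad S\subseteq[d],\quad A\subseteq[\ell-1].\tag{1}$$
We call it a *check of $A$* if $\chi_S\in\{1,g\}$. Checks let the probability of slipping depend on the gate and on earlier slips. Let $W_\ell=\{\ell-w+1,\dots,\ell-1\}\cap[m]$.

**Definition 1.** The features are *$w$-local* if, at each position $\ell\ge3$, they form a set of monomials that

- i) contains both checks of every $A\subseteq W_\ell$, and
- ii) contains no check of a set that includes a noisy position $j\le\ell-w$.

All other monomials are optional, whatever their degree.

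**Remark 1 (Sliding windows).** Let $k+w\le r<m-k$, and suppose the first $r$ positions are noiseless. The *window class* consists of all products of at most $r$ input bits with any subset of the last $w$ tokens. It contains the features that the source paper uses for last-token noise, and it is $w$-local.

Indeed, i) follows by counting input bits. For ii), a product of tokens in the window has either $A\subseteq W_\ell$ or $A\supseteq[\ell-w]$ in (1). If some position $j\le\ell-w$ is noisy, then $\ell-w>r$. In the second case $S$ then contains an element of $[r+1]$, so $\chi_S\notin\{1,g\}$.

**Remark 2 (Realizability and coverage).** The chain that slips only at position $m$, and only when $g=-1$, is always rewarded. Every $w$-local class represents it in the logistic limit. On every input, $\pi_0$ generates it with probability at least $\frac34p\varepsilon_m$.

## 4 THEORETICAL ANALYSIS

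### 4.1 Spread noise gives an exponential plateau

**Theorem 1.** *For every $w\ge1$ and every $w$-local feature class,*
$$\mathrm{Acc}(\pi_n)<\tfrac34\qquad\text{for all } n\le\tfrac1{13}\,e^{D_w/560}.$$
*Moreover, $\mathrm{Acc}(\pi_n)\ge\frac34-\frac54\Lambda$ for all $n\ge\log_{3/2}\frac1{p\Lambda}$.*

Take the window class with $k,w,r$ constant, and put noise of comparable size on every position after the $r$-th. The plateau then lasts $e^{\Omega(d)}$ rounds, even for $k=1$. If all the noise except $\varepsilon_m$ is deleted, it ends within $O(\log\frac1{p\varepsilon_m})$ rounds. The proof is in Appendix B.

### 4.2 The escape time

For $w=1$ we can identify the exponent. Let $*$ and $\diamond$ be the noisiest and second noisiest positions. Define
$$v_\ell=4\varepsilon_\ell(1-\varepsilon_\ell),\qquad R=\prod_{j\ne*}\Big(1-\frac{v_j}{v_*}\Big)^{1/2},\qquad \gamma=\frac{\varepsilon_*-\varepsilon_\diamond}{\Lambda}.$$

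**Theorem 2.** *Assume 1-local features and $D_1\ge4$.*

*i) If $\gamma=0$, then $\mathrm{Acc}(\pi_n)<3/4$ for every $n$.*

*ii) If $\gamma>0$, then for an absolute constant $C$ and every $\delta\in(0,1)$,*
$$\mathrm{Acc}(\pi_n)<\tfrac34\quad\text{for } n<\frac{\sqrt\gamma}{12\sqrt L}\cdot\frac1R,$$
$$\mathrm{Acc}(\pi_n)\ge1-\delta\quad\text{for } n\ge\frac{C}{\sqrt\gamma}\log\Big(\frac L{p\varepsilon_*\delta}\Big)\cdot\frac1R .$$

The proof, in Appendix C, shows that the noisiest position eventually takes over the job of flipping the answer. The product $R$ depends only on ratios of variances. Scaling all the variances down, as better pre-training might, leaves it unchanged.

**The ramp.** For $L\ge15$, give the last $L$ positions the variances $v_{m-L+j}=j/L^3$, $j=1,\dots,L$, and leave the others noiseless. We have $v_\ell/4\le\varepsilon_\ell\le v_\ell/2$ and $\varepsilon_*-\varepsilon_\diamond\ge(v_*-v_\diamond)/4$. Therefore
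$$\Lambda\le\frac1{2L},\qquad \frac{L+1}4\le D_1\le L,\qquad \gamma\ge\frac1{2L^2},\qquad R^2=\frac{L!}{L^L}.$$
For fixed $p$, Theorem 2 and Stirling's formula show that accuracy first exceeds 3/4 at round $e^{L/2+O(\log L)}$.

The ramp also shows that Theorem 1 has the right form for every $w$. For $m$ large enough, place its noisy positions $w$ apart. No noisy position then has another in its window, so Lemma 2 below gives the same dynamics as for $w=1$. Since $D_w=D_1$, the escape time is $e^{\Theta(D_w)}$.

### 4.3 Gradient steps escape in polynomial time

**Theorem 3.** *Take the ramp with $15\le L\le m-k-2$, and the window class with $w=1$ and $r=k+1$.*

*i) Exact refitting has accuracy below 3/4 for $e^{L/2-O(\log L)}$ rounds.*

*ii) Run exact gradient ascent on $\mathrm{Acc}$ from $\pi_0$ with step size 1, updating only the weights at noisy positions, for $\lceil44L^2\log(2L)/p\rceil$ steps. Long responses are then correct with probability at least $1-\frac1{4L}$ on every input. After a further $\lceil\log_{3/2}(L/p)\rceil$ exact refits, accuracy is at least $1-1/L$.*

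At the current policy, the refitting loss has gradient $-\nabla\mathrm{Acc}/\mathrm{Acc}$. Each step in ii) is therefore one gradient step on the loss that i) minimizes. Freezing the other positions would not help exact refitting, because its slip dynamics do not depend on the probability of a long response.

The two methods nearly conserve different quantities. Refitting nearly preserves the *ratios* $v_j/v_*$. When the leading position becomes a fair coin, many others are close to fair as well, and the signal has vanished. Gradient ascent nearly preserves the *differences* $1/v_j-1/v_*$, so the other positions stay almost deterministic. Part i) was shown above, and Appendix D proves part ii).

### 4.4 One long-range check removes the plateau

**Proposition 1.** *Let $L\ge2$ and let $i$ be the first noisy position. To any 1-local class, add the two checks of $\{i\}$ at every later position. Exact refitting then satisfies, for all $n\ge1$,*
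$$\mathrm{Acc}(\pi_n)\ge1-\frac1n\log\frac2{p\varepsilon_i}.$$

It is enough for all positions to inspect the same earlier step. By contrast, under evenly spread noise, a sliding window of width $o(L/\log L)$ leaves a plateau that is superpolynomial in $L$. The proof is in Appendix E.

## 5 LIMITATIONS & DISCUSSION

Our results concern sampled accuracy under population updates, with independent initial errors and separate predictors at each position. The lower bounds assume local features, with the gate available at every noisy position. A transformer can attend to its whole chain, and Proposition 1 shows that this can matter. We make no claim about trained transformers or finite-sample GRPO. The constant 560 is not optimized, and Theorem 1 says nothing at the dimension $d=40$ used in the source paper's main experiments.

The source paper's last-token theorem is unaffected, but its mechanism does not extend to general noise. When several incompatible chains earn the same reward, coverage, realizability and exact optimization together do not ensure efficient transfer. The policy must also settle on where to depart from its old computation.

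## A THE RL RECURSION

We use two facts from the source paper.

**Lemma 1** (Anonymous, 2026, Lemmas 1 and 5).

*(a) Consider binary prediction with finite support. If a predictor is a pointwise limit of logistic predictors in the class, and its residual is orthogonal to every feature, then it equals the logistic coarsening on the support.*

*(b) Suppose the training law gives mass $2^{-d}A(g(x))$ to $x$ with its correct short response. Suppose it gives the remaining mass $2^{-d}B(g(x))$ to $x$ with long responses starting $(x_1,x_1x_2)$, where $A,B>0$. Then the fitted policy starts with $(x_1,x_1x_2)$ with probability $q=B/(A+B)$, and outputs each short response with probability $(1-q)/2$.*

Part (b) is stated there for noiseless chains. It depends only on the law of $(x,y_1,y_2)$, as that paper's Appendix H also uses.

Let $\Omega$ be the set of vectors $N$ with no slips at noiseless positions, and let $\Omega^g=\{N\in\Omega:N_{[m]}=g\}$. A *$w$-chain* is a law on $\Omega$ under which $N_\ell$ depends on the past only through $(N_j)_{j\in W_\ell}$. A 1-chain is a product law.

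Call a policy *regular* if it behaves as follows on every input with gate value $g$. It goes long with probability $q^g\in(0,1)$, and then draws $N$ from a $w$-chain $\mu^g$ whose support contains $\Omega^g$. Otherwise it gives a uniform short answer. The policy $\pi_0$ is regular. Put
$$s^g=\mu^g(\Omega^g),\qquad J^g=\frac{1-q^g}2+q^gs^g,\qquad\text{so that}\qquad \mathrm{Acc}=\frac{J^++J^-}2 .$$
In particular, $s^-\le1/2$ implies $\mathrm{Acc}<3/4$. Primes denote values after one update.

**Lemma 2.** *With $w$-local features, refitting preserves regularity. Let $\nu^g=\mu^g(\cdot\mid\Omega^g)$. The new chain has transitions $\nu^g(N_\ell\mid(N_j)_{j\in W_\ell})$, and it agrees with $\nu^g$ on every block of $w$ consecutive positions. For each gate value,*
$$\frac{q'}{1-q'}=2s\,\frac q{1-q},\qquad s'\ge s,\qquad J'\ge J.\tag{2}$$

*Proof.* The accepted short and long masses are proportional to $(1-q)/2$ and $qs$. Lemma 1(b) gives $q'=qs/J$, which is the first identity.

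Among accepted long responses, condition on $g$. Then $x$ is uniform on its gate class and independent of $N\sim\nu^g$. Fix $\ell\ge3$ and set $H=\mathbb E_{\nu^g}[N_\ell\mid(N_j)_{j\in W_\ell}]$. Consider the predictor under which $y_\ell$ has mean $y_{\ell-1}x_\ell H$. It is the limit, as $t\uparrow1$, of the logistic predictors with scores $2y_{\ell-1}x_\ell\operatorname{artanh}(tH)$. These scores are linear combinations of the checks in Definition 1 i).

The correlation of the residual with the monomial (1) is proportional to
$$\mathbb E\big[\chi_S(x)N_A(N_\ell-H)\big].$$
If $\chi_S\notin\{1,g\}$, this vanishes because $\mathbb E[\chi_S\mid g]=0$. Otherwise Definition 1 ii) gives $N_A=N_{A\cap W_\ell}$ on $\Omega$, and it vanishes by the definition of $H$. By Lemma 1(a), this predictor is the fit on all accepted prefixes.

Since $\varepsilon_m>0$, every proper prefix of a vector in $\Omega$ extends to a vector in $\Omega^g$. The new policy therefore meets only accepted prefixes. Its support contains $\Omega^g$, and the block marginals agree by induction on the position.

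The last two claims follow from the usual EM argument. The chain $\mu'$ minimizes $\mathrm{KL}(\nu\|\cdot)$ over $w$-chains, so by data processing
$$\log s'\ge-\mathrm{KL}(\nu\|\mu')\ge-\mathrm{KL}(\nu\|\mu)=\log s .$$
Hence $J'\ge\big((1-q)/4+qs^2\big)/J\ge J$, by Cauchy–Schwarz. □

## B LOCAL FEATURES: PROOF OF THEOREM 1

Pad $N$ with noiseless positions on both sides. The *forward* slip probabilities at $\ell$ condition on the preceding $w-1$ coordinates. The *backward* slip probabilities condition on the following $w-1$ coordinates. Let $f_\ell$ be the forward slip probability after a slip-free history. We consider only configurations consistent with $\Omega$.

The next lemma says that, when slips are locally rare, conditioning on one block changes the expected parity of the rest by a small *relative* amount. Relative control is needed because this expectation becomes exponentially small.

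**Lemma 3.** *Let $\mu$ be a $w$-chain with support $\Omega$. Suppose all forward and backward slip probabilities at $\ell$ are at most $\delta_\ell$, where $\sum_{\ell\in I}\delta_\ell\le\eta\le1/40$ for every block $I$ of length $w$. Then $P:=\mathbb E N_{[m]}$ satisfies*
$$0<P\le\exp\Big(-(2-3\eta)\sum_\ell f_\ell\Big).$$
*For every such block and every configuration $z$ on it, $Q(z):=\mathbb E[N_{[m]\setminus I}\mid z]$ satisfies*
$$(1-10\eta)P\le Q(z)\le(1+10\eta)P .$$

*Proof.* Let $F_\ell(h)=\mathbb E[\prod_{j>\ell}N_j\mid(N_j)_{j\le\ell}=h]$, and write $F_\ell$ for its value at the slip-free history. We show by downward induction that
$$0<(1-3\eta)F_{\ell+w}\le F_\ell(h)\le F_{\ell+w}\qquad\text{for all }h.\tag{3}$$
For $\ell\ge m$ all the values equal 1. Assume (3) at all indices $j>\ell$. At these indices, $1-3\eta\le F_j(h)/F_j\le2$. Conditioning on $N_j$ after a slip-free history gives
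$$F_{j-1}\le(1-f_j)F_j-f_j(1-3\eta)F_j=\big(1-(2-3\eta)f_j\big)F_j.\tag{4}$$
Hence $0<F_j(h)\le2F_j\le2F_{\ell+w}$ for $\ell<j\le\ell+w$.

Now split $F_\ell(h)$ according to the first slip in $\{\ell+1,\dots,\ell+w\}$. With probability at least $1-\eta$ there is none, and the conditional value is $F_{\ell+w}$ by the Markov property. Otherwise the conditional value lies in $[-2F_{\ell+w},0)$. This proves (3). Since $P=F_0$, the first claim follows from (3) and (4).

A $w$-chain read backward is Markov of the same order, so (3) also holds in reverse. Given the block $I$, its past and future are independent. Thus $Q(z)$ is the product of a forward factor and a backward factor, and for some $Q^*>0$,
$$(1-6\eta)Q^*\le Q(z)\le Q^*\qquad\text{for all }z.$$
We have $P=\mathbb E[N_IQ]$, and $I$ is slip-free with probability at least $1-\eta$. Hence $(1-8\eta)Q^*\le P\le Q^*$. Finally, $1/(1-8\eta)\le1+10\eta$ for $\eta\le1/40$. □

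**The update of the odds.** Fix $g=-1$. Write $D=D_w$, $\alpha_\ell=\varepsilon_\ell/\Lambda$ and $P_n=\mathbb E_{\mu_n}N_{[m]}=1-2s_n^-$. It suffices to prove $P_n>0$ in the stated range.

We have $P_0\ge1-2\Lambda\ge1/2$. If $D<9$, the range contains only $n=0$, so assume $D\ge9$. Every block then misses some noisy position. By Lemma 2, every $\mu_n$ has support $\Omega$, and its block marginals satisfy
$$\mu_{n+1}(z)=\mu_n(z)\,\frac{1-Q(z)\prod_{j\in I}z_j}{1-P_n}.$$
Take $\ell$ to be an endpoint of $I$, and let $h$ be a configuration on the rest of $I$. The corresponding forward or backward odds of a slip are multiplied by
$$\frac{1+Q(h,-1)}{1-Q(h,+1)}\quad\text{if $h$ has an even number of slips},\qquad \frac{1-Q(h,-1)}{1+Q(h,+1)}\quad\text{otherwise}.\tag{5}$$
The second factor is below 1 whenever the values of $Q$ are positive.

We construct increasing sequences $V_n\le U_n$ with the following property.

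> $(\mathrm H_n)$ Under $\mu_n$, all forward and backward slip odds at $\ell$ are at most $U_n\alpha_\ell$. The forward odds after a slip-free history are at least $V_n\alpha_\ell$.

**The first round.** Under $\mu_0$ we have $Q=\prod_{j\notin I}(1-2\varepsilon_j)\ge1/2$. The noise outside $I$ totals between $8\Lambda/9$ and $\Lambda$. Using $1-e^{-t}\ge3t/4$ on $[0,1/2]$, we get $4\Lambda/3\le1-Q\le2\Lambda$. The first factor in (5) therefore lies in $[\frac3{4\Lambda},\frac3{2\Lambda}]$. The initial odds lie in $[\varepsilon_\ell,\frac43\varepsilon_\ell]$. So $(\mathrm H_1)$ holds with $U_1=2$ and $V_1=3/4$.

**Later rounds.** Suppose $(\mathrm H_n)$ holds and $\eta_n:=U_n/D\le1/40$. Lemma 3 applies with $\delta_\ell=U_n\alpha_\ell$. Since $f_\ell\ge V_n\alpha_\ell/(1+\eta_n)$ and $\sum_\ell\alpha_\ell=1$,
$$0<P_n\le e^{-V_n}<\tfrac12.\tag{6}$$
Let $\varphi(t)=\log\frac{1+t}{1-t}$. By (5) and Lemma 3, $(\mathrm H_{n+1})$ holds with
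$$U_{n+1}=U_n\,e^{\varphi((1+10\eta_n)P_n)},\qquad V_{n+1}=V_n\,e^{\varphi((1-10\eta_n)P_n)} .$$

The two sequences stay comparable. Both arguments of $\varphi$ lie in $[0,5/8]$, where $\varphi'\le3.3$ and $\varphi(t)\ge2t$. So $\log(U/V)$ increases by at most $66\eta_nP_n$, while $\eta_{n+1}-\eta_n\ge2\eta_nP_n$. Summing over the earlier rounds gives
$$U_n/V_n\le\tfrac83e^{33\eta_n}<7 .$$

Comparability in turn forces slow growth. Since $e^{\varphi(t)}-1=2t/(1-t)$, inequality (6) gives
$$U_{n+1}-U_n\le7U_nP_n\le7U_ne^{-U_n/7}.$$
Put $E_n=e^{U_n/14}\ge1$. Using $ue^{-u/14}\le14/e$, we get $(U_{n+1}-U_n)/14\le2.58/E_n$. By convexity,
$$E_{n+1}-E_n\le E_n\big(e^{2.58/E_n}-1\big)\le e^{2.58}-1<13 .$$
Thus $U_{n+1}\le14\log(13(n+1))$. The condition $\eta_{n+1}\le1/40$ therefore holds whenever $13(n+1)\le e^{D/560}$. The induction covers the whole stated range, and (6) proves the first claim.

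**The height of the plateau.** By (2), $s_n^+\ge1-\Lambda\ge3/4$. So $1-q_n^+\le(2/3)^n/p\le\Lambda$ for $n\ge\log_{3/2}\frac1{p\Lambda}$, and then $J_n^+\ge1-\frac32\Lambda$.

If $s_n^-\ge1/2$, then $J_n^-\ge1/2$. Otherwise (2) shows that the odds of going long have decreased at every round. In that case $q_n^-\le2s_0^-p/(1-p)\le2\Lambda$ and $J_n^-\ge\frac12-\Lambda$. Averaging over the gate proves the second claim. □

## C THE ESCAPE TIME: PROOF OF THEOREM 2

For $w=1$, the slips remain independent given the gate.

**Agreement inputs.** For $g=+1$, conditioning on an even number of slips gives
$$\varepsilon_\ell'=\varepsilon_\ell\,\frac{1-\prod_{j\ne\ell}(1-2\varepsilon_j)}{1+\prod_j(1-2\varepsilon_j)}\le\varepsilon_\ell\,\frac{2\Lambda}{3/2}\le\frac{\varepsilon_\ell}3 .$$
Iterating and using (2),
$$1-s_n^+\le3^{-n}/4,\qquad 1-q_n^+\le(2/3)^n/p.\tag{7}$$

**Disagreement inputs.** Fix $g=-1$. Let $j$ range over the noisy positions other than $*$, and write
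$$a_\ell=\mathbb EN_\ell,\qquad a=a_*,\qquad b=\prod_ja_j,\qquad c_j=\prod_{i\ne j,*}a_i,\qquad P=ab .$$
We write $a(n)$ for the value at round $n$, and similarly for the other quantities. Since $L\ge4$, every $\mu_n$ has support $\Omega$, so $|a_\ell|<1$ at noisy positions. Conditioning on an odd number of slips gives
$$a'=\frac{a-b}{1-P},\qquad a_j'=\frac{a_j-ac_j}{1-P}.$$
These updates factor as
$$(a_j\mp a)'=(a_j\mp a)\frac{1\pm c_j}{1-P},\qquad (1\mp a)'=(1\mp a)\frac{1\pm b}{1-P}.\tag{8}$$
The same identities hold with any noisy position in the role of $*$. Hence the order of the $a_\ell$, including ties, is preserved, and $a_j+a>0$ at all times. In particular $a_j>0$, and $c:=c_\diamond$ is the largest $c_j$.

If $\gamma=0$, then $a=a_\diamond>0$ forever. So $P>0$ forever, which proves i).

Now let $\gamma>0$, so that $a_j>|a|$ at all times. Let $\tau\le\infty$ be the first round with $a<0$. Accuracy is below 3/4 before round $\tau$. We have
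$$a'-a=-\frac{b(1-a^2)}{1-P},\qquad a_j'-a_j=-\frac{ac_j(1-a_j^2)}{1-P}.$$
So $a$ always decreases. Each $a_j$ is nonincreasing up to round $\tau$ and increasing afterward.

Define $\rho_j=(a_j^2-a^2)/(1-a^2)\in(0,1)$. Then $\rho_j(0)=1-v_j/v_*$, and by (8),
$$a_j^2=\rho_j+(1-\rho_j)a^2,\qquad \rho_j'=\rho_j\,\frac{1-c_j^2}{1-b^2}\le\rho_j.\tag{9}$$
Since $\varepsilon_*\le\Lambda/4$,
$$\rho_j(0)=\frac{(\varepsilon_*-\varepsilon_j)(1-\varepsilon_*-\varepsilon_j)}{\varepsilon_*(1-\varepsilon_*)}\ge\gamma .$$

**The first round.** We have $\frac32\Lambda\le1-P(0)\le2\Lambda$. By (8), the slip probability at $\ell$ after one round lies between $\frac34\varepsilon_\ell/\Lambda$ and $\frac43\varepsilon_\ell/\Lambda$. The positions other than $*$ and $\diamond$ carry at least half of the initial noise, so $c(1)\le e^{-3/4}$. Together with (8), this gives
$$a(1)\ge\tfrac13,\qquad a_\diamond(1)-a(1)\ge\gamma,\qquad b(n)\le c(n)<\tfrac12\quad(1\le n\le\tau).\tag{10}$$

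**Lower bound.** Put $\kappa=\sqrt{\gamma/L}\le1/4$. We may assume $R\le\kappa/12$, since otherwise the claim concerns only $n=0$. By (9),
$$b^2\le\prod_j\big(\rho_j(0)+(1-\rho_j(0))a^2\big).$$
The right side is at most $R^2e^{a^2/\kappa^2}$, so $b\le2R$ whenever $0\le a\le\kappa$.

We must check that $a$ does not jump over this slow interval. The right side is a polynomial in $a^2$ whose coefficients are nonnegative and sum to 1. Its constant term is $R^2$ and its linear coefficient is at most $R^2/\kappa^2$. For $a\ge0$ it follows that
$$b\le R+Ra/\kappa+a^2 .$$
Use this when $a\le2/3$, and use (10) when $a>2/3$. In both cases $b\le R+\frac34a$ for $1\le n<\tau$.

Also, $a'\ge a-b$ whenever $a\ge b$. So for $n\ge1$, if $a>\kappa$ then $a'\ge a/4-R>\kappa/6$. Since $a(1)>\kappa$, the first iterate that is at most $\kappa$ exceeds $\kappa/6$. From then on, $a$ drops by at most $2R$ per round as long as $a\ge2R$. Hence $\tau\ge\kappa/(12R)$, as claimed.

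**Upper bound.** We show that $\prod_j\rho_j$ loses at most a factor $O(1/\gamma)$ by round $\tau$. Let $t_j=a_j^{-2}-1$ and $t=\sum_jt_j$. By (9) and $\log(1+u)\le u$, one round decreases $\log\prod_j\rho_j$ by at most
$$\sum_j\frac{c_j^2-b^2}{1-c^2}=\frac{b^2t}{1-c^2}.\tag{11}$$
Since $b^{-2}=\prod_j(1+t_j)$, we have $b^2t\le1-b^2$. At $n=0$, the quantity (11) is therefore at most $4\Lambda/(1-e^{-2\Lambda})\le8/3$.

For later rounds we use
$$t^2\le t_\diamond t+2\sum_{i<j}t_it_j\le\frac{t_\diamond+2}{b^2}\le\frac2{a_\diamond^2b^2}.$$
This gives $b^2t\le\sqrt2\,c$. By (10), the quantity (11) is at most $2c$ for $1\le n<\tau$.

To sum these losses, consider $Z=(a_\diamond+a)/(a_\diamond-a)$. By (8), $Z'\le Ze^{-2c}$. Moreover, $Z(1)\le2/\gamma$, and $Z\ge1$ before round $\tau$. For every finite $n\le\tau$, bounding the last term by 1 gives
$$\sum_{i=1}^{n-1}2c(i)\le\log(2/\gamma)+1 .$$
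Consequently $b(n)^2\ge\prod_j\rho_j(n)\ge\frac12e^{-11/3}\gamma R^2$ for $n\le\tau$. Since $b$ increases after round $\tau$,
$$b(n)\ge\beta:=\sqrt\gamma\,R/9\qquad\text{for all }n .$$

By (8), the ratio $(1+a)/(1-a)$ is multiplied by at most $e^{-2\beta}$ in each round, and it starts below $1/\varepsilon_*$. Consider the rewarded pattern that slips only at $*$. Since $a_j>-a$, each noisy position departs from it with probability at most $(1+a)/2$. So
$$1-s_n^-\le Le^{-2\beta n}/\varepsilon_* .$$

It remains to show that long responses recover. By (2) and (8), the quantity $\frac q{1-q}\cdot\frac{1-a}2$ is multiplied by exactly $1+b$ in each round. So
$$1-q_n^-\le(1+\beta)^{-n}/(p\varepsilon_*).$$
Combining the last two bounds with (7) proves ii). □

## D GRADIENT STEPS: PROOF OF THEOREM 3 ii)

**The update.** We show by induction that the score at each noisy position $\ell$ has the form $2\theta_\ell^g\,y_{\ell-1}x_\ell$. This holds initially, with $\tanh\theta_\ell^g=1-2\varepsilon_\ell$. Under such scores, given $g$, the slips are independent of one another and of $x$, with means $a_\ell^g=\tanh\theta_\ell^g$.

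The derivative of $\mathrm{Acc}$ in the weight of the monomial (1) is
$$\tfrac p4\,\mathbb E\big[gN_{[m]}(N_\ell-a_\ell^g)\chi_S(x)N_A\big].$$
It vanishes unless $\chi_S\in\{1,g\}$. Since $\ell-1>r$, the argument of Remark 1 shows that the only such features have $A=\emptyset$. Their weights $u_0,u_1$ satisfy $2\theta_\ell^g=u_0+gu_1$. The form of the score is therefore preserved, and with $\lambda=p/8\le1/16$,
$$(\theta_\ell^g)'=\theta_\ell^g+g\lambda\big(1-(a_\ell^g)^2\big)\prod_{j\ne\ell}a_j^g.\tag{12}$$

Let $\theta_0$ be the initial value at $*$. Then $\cosh\theta_0=L$ and $\theta_0\le\log(2L)$. For $g=+1$, all coordinates start at or above $\theta_0$ and increase.

**Disagreement inputs.** For $g=-1$, use the notation of Appendix C and write $\theta=\theta_*$. The inequalities $\theta_j>|\theta|$ are preserved. Indeed, $\theta_j-\theta$ increases by $\lambda c_j(a_j-a)(1+aa_j)>0$. The sum $\theta_j+\theta$ decreases by
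$$\lambda c_j(1-a^2a_j^2)\tanh(\theta_j+\theta)<\theta_j+\theta .$$
In particular, $\theta$ decreases at every step, by $\Delta=\lambda(1-a^2)b>0$.

The derivative of $\sinh^2$ at $\theta_\ell$ is $2a_\ell/(1-a_\ell^2)$. By (12), the first-order change in $\sinh^2\theta_\ell$ is $-2\lambda P$ at every noisy position. For $j\ne*$, the Taylor remainder is nonnegative by convexity. For $*$, it is at most
$$\Delta^2e^{2\lambda}\cosh2\theta\le\frac{3\Delta^2}{1-a^2}\le\Delta .$$
Initially $\sinh^2\theta_j-\sinh^2\theta=1/v_j-1/v_*\ge L$. As long as $\theta\ge-\theta_0$, we therefore have
$$\sinh^2\theta_j\ge L-(\theta_0-\theta)\ge L-2\log(2L)\ge L/2,$$
using $L\ge15$. It follows that $b\ge(1+2/L)^{-L/2}\ge1/e$. In the same range $1-a^2\ge L^{-2}$, so $\Delta\ge p/(8eL^2)$. Since $16e<44$, the stated number of steps brings $\theta$ below $-\theta_0$.

**Accuracy.** At that point $|\theta_\ell^g|\ge\theta_0$ for every noisy position and both gate values. The only negative coordinate is $\theta_*^-$. Hence
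$$2s^g-1\ge(1-L^{-2})^{L/2}\ge1-\frac1{2L}.$$
The policy is regular, so Lemma 2 applies to the subsequent refits. They do not decrease $s^g$, and each multiplies the odds of going long by at least $3/2$. After $\lceil\log_{3/2}(L/p)\rceil$ refits we have $1-q^g\le1/L$. The error is then at most $\frac1{2L}+\frac1{4L}$. □

## E A LONG-RANGE CHECK: PROOF OF PROPOSITION 1

Replace $W_\ell$ by $\{i\}$ for $\ell>i$, and by $\emptyset$ otherwise. The proof of Lemma 2 then gives the transition formula and (2) without change. Given $g$ and $N_i$, the later slips are independent. Each refit replaces their marginals by the marginals conditioned on success.

Fix $g$, and consider the event that the response is long and $N_i=g$. Let $M_n$ be its probability under $\pi_n$, and let $u_n$ be the success probability given this event.

On this event, success requires an even number of later slips. The calculation behind (7) gives $1-u_n\le3^{-n}/4$, so $\prod_nu_n\ge1/2$. Refitting gives
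$$M_{n+1}=M_nu_n/J_n^g .$$
Since $M_0\ge p\varepsilon_i$ and $M_n\le1$, we obtain $\prod_{t<n}J_t^g\ge p\varepsilon_i/2$. The sequence $J_t^g$ is nondecreasing by (2), so
$$J_n^g\ge\Big(\frac{p\varepsilon_i}2\Big)^{1/n}\ge1-\frac1n\log\frac2{p\varepsilon_i}.$$
Averaging over the two gate values completes the proof. □
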